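# Distributed Novel Word Detection with an Optimal Trade-off among Documents, Bits and Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study novel word detection in separable topic models when the documents are spread over many servers. Under the simplicial condition alone, we determine how the number of documents trades off against the bits sent per server and the number of rounds. Let $W$ be the vocabulary size, and let the corpus be $A$ times the centralized requirement. Up to factors polynomial in the number of topics and in logarithms, the cost per server is
$$\frac{W^2}{A},\qquad \max\Big\{\frac{W^{3/2}}{A^{3/2}},\frac{W^{4/3}}{A}\Big\},\qquad \max\Big\{\frac{W^{6/5}}{A^{8/5}},\frac{W^{9/8}}{A}\Big\},\qquad \frac WA$$
bits for one, two, three, and four or more rounds. The upper bounds hold for all model parameters. The matching lower bounds apply to arbitrary protocols, on models with 16 topics, a small margin and large local collections. One point of this trade-off improves the sample complexity of Ding, Rohban, Ishwar and Saligrama (2014) by a factor of order at least $W^4/K$ for $K$ topics. It also sends fewer numbers and has no dependence on solid angles.

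## 1 Introduction

Pooling a corpus that is stored on many servers is expensive. A distributed method can avoid this, but it may then need more documents, or more rounds of interaction with a fusion center. This paper determines the exchange rates among these resources for separable topic models.

There are $M=HL$ documents, with $H$ on each of $L$ servers. Each document draws topic weights $\theta$ from a prior, and then draws $N\ge2$ independent words from $\beta\theta$, where $\beta$ is the $W\times K$ topic matrix. We regard $N$ as fixed. Separability means that every topic has a *novel word*, which occurs in no other topic. The task is to output one novel word for each topic.

Ding et al. (2014) solve this task by random projections. Their main result (Theorem 2, for Alg.-Value) achieves failure probability $\delta$ by requiring
$$M\gtrsim \frac{W^2\log(2W/q_\wedge)\log(3W/\delta)}{\rho^2q_\wedge^2\phi^2\eta^4},$$
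with each server sending order $W\log(3W/\delta)/q_\wedge^2$ numbers. Here $q_\wedge\le1/K$ is the smallest solid angle of a novel word, $\eta\le1/W$ is the smallest word probability, and $\rho,\phi$ are defined in Section 2. Their Alg.-Index sends $O(\log W)$ bits per server, but needs about this many documents on *every* server.

We show that
$$M_0=\frac{CK^3\log(W/\delta)}{\rho^2\phi\eta^2}\tag{1}$$
documents suffice, with $O(KW\log(W/\delta))$ numbers per server and four rounds. We also find the cost of using fewer rounds or fewer bits. The table gives the number of documents at the two budgets of Ding et al. It takes $\eta\asymp1/W$ and constant $K,\phi$, and omits logarithms and the common factor $\rho^{-2}$.

| | About $W$ bits per server | Polylogarithmic bits per server |
|---|---|---|
| Ding et al. (2014), constant $q_\wedge$ | $W^6$ | $W^6$ on each server |
| This paper, 1 round | $W^3$ | $W^4$ in total |
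| 2 rounds | $W^{7/3}$ | $W^{10/3}$ in total |
| 3 rounds | $W^{17/8}$ | $W^{25/8}$ in total |
| 4 or more rounds | $W^2$ | $W^3$ in total |

No exponent in the last four rows can be lowered in a guarantee that holds for all $\rho$ and $H$.

The protocols use the fact that the co-occurrence matrix is a Gram matrix of rank at most $K$. Early rounds approximate most words by combinations of a few basis words. An entry then needs separate attention only if the *product* of its two residuals is large. We locate residuals at all scales at once, and large residuals are cheap to locate because they survive heavy compression.

### 1.1 Related Work

Provable algorithms for separable topic models begin with Arora et al. (2012). Ding et al. (2015) develop the solid angle method further and establish that the simplicial condition is necessary for detection. To our knowledge, their work and Ding et al. (2014) give the best earlier distributed guarantees under this condition.

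Faster rates are known under stronger assumptions. Bing et al. (2020) and Ke and Wang (2024) treat centralized estimation with full-rank topic weights. Yan et al. (2026) give a federated spectral method for well-conditioned models. Its error bound includes a local bias that does not shrink as sites are added. These results do not cover the rank-deficient models allowed here.

Adaptive completion of positive semidefinite matrices is studied by Bhargava et al. (2016), who select columns one at a time. Our protocols borrow the following tools:

- sampling and then collecting the violators (Clarkson, 1995), together with its leverage score analogues (Cohen et al., 2015; Musco and Musco, 2017);
- maximal volume bases (Goreinov and Tyrtyshnikov, 2001);
- low-rank matrix sensing (Candès and Plan, 2011; Cai and Zhang, 2013);
- CountSketch (Charikar et al., 2002).

The lower bound builds on the hide-and-seek problem of Shamir (2014) and on the bounds for conditional means in Han et al. (2018). Its nested hidden sets are in the spirit of pointer chasing (Nisan and Wigderson, 1993). Acharya et al. (2022) separate interactive from noninteractive protocols for sparse mean estimation. Our contributions are the multi-scale protocols and a lower bound that matches them for every corpus size and number of rounds.

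Section 2 develops the geometry, Section 3 gives the protocols and their costs, and Section 4 states the main theorems. The longer proofs are in the supplement.

## 2 Topic Geometry and Residuals

Throughout, $K\ge2$ and $0<\delta<1/2$. The letters $c,C$ denote positive constants, and $\ell=CK\log(W/\delta)$ for a large $C$.

Let $a=\mathbb E\theta>0$ and $p=\beta a$. Define
$$R'=\operatorname{diag}(a)^{-1}\mathbb E[\theta\theta^\top]\operatorname{diag}(a)^{-1},\qquad \beta'=\operatorname{diag}(p)^{-1}\beta\operatorname{diag}(a),\qquad E=\beta'R'\beta'^\top .$$
The matrix $\beta'$ is row stochastic. If $w_1,w_2$ are the first two words of a document, then $E_{ij}=\Pr(w_1=i,w_2=j)/(p_ip_j)$. The matrix $R'$ is *$\gamma$-simplicial* if each row has Euclidean distance at least $\gamma$ from the convex hull of the others.

**Definition 1.** The class $\mathcal M(W,K,\rho,\eta,\phi)$ consists of the separable models for which $\min_i p_i\ge\eta$, $\max_{k,l}R'_{kl}\le1/\phi$, and $R'$ is $\gamma$-simplicial with
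$$\gamma\min_{\beta'_{jk}\ne1}(1-\beta'_{jk})\ge\rho .$$

These are the hypotheses and parameters of Ding et al. (2014). Every entry of $R'$ is an entry of $E$, and $E_{ij}\le1/\eta$. Also $a^\top R'a=1$. We may therefore assume $\eta\le\phi\le1$. Since the entries of $R'$ lie in $[0,1/\phi]$, we have $\rho/\sqrt K\le1/\phi$.

An entrywise estimate of $E$ suffices for detection. The test below is the robust loner test of Arora et al. (2012), in the maximum norm.

**Lemma 1.** *Given $\widetilde E$ with $\max_{ij}|\widetilde E_{ij}-E_{ij}|<\rho/(4\sqrt K)$, one can find all novel words, grouped by topic, in polynomial time.*

*Proof.* Put $\varrho=\rho/\sqrt K$, and let $i$ be novel for topic $k$. Restrict $E$ to $K$ columns, one novel word for each topic. Row $i$ becomes $R'_k$. A convex combination of rows not novel for $k$ becomes $zR'$, where $z$ is a probability vector with $\gamma(1-z_k)\ge\rho$. Now $\|R'_k-zR'\|_2\ge(1-z_k)\gamma$. Hence $E_i$ has $\ell_\infty$ distance at least $\varrho$ from every such combination.

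For each word $i$, let $\mathcal J_i=\{j:\|\widetilde E_i-\widetilde E_j\|_\infty>\varrho/2\}$. Accept $i$ if $\widetilde E_i$ has $\ell_\infty$ distance more than $\varrho/2$ from $\operatorname{conv}\{\widetilde E_j:j\in\mathcal J_i\}$. This is a linear program.

If $i$ is novel, then $\mathcal J_i$ omits exactly the novel words of its topic, and $i$ is accepted. Otherwise $\mathcal J_i$ contains every novel word. Their rows of $E$ have $E_i$ in their convex hull, so $i$ is rejected. □

Now let $F$ be a positive semidefinite $W\times W$ matrix of rank at most $K$, with entries at most $4/\phi$. Fix a *scale* $\mu>0$ and put $G=F+\mu I$.

**Definition 2.** For $|S|<2K$ and $i\notin S$, the *residual* of $i$ is
$$\operatorname{res}(i|S)=\min\{x^\top Gx:\ x_i=1,\ \operatorname{supp}x\subseteq S\cup\{i\}\}.$$
For $i\in S$ the residual is zero, attained by $x=0$.

Suppose the entries of $F$ on a set of at most $2K$ words are estimated symmetrically to within $\mu/(4K)$. The error has operator norm at most $\mu/2$, so on that set
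$$\tfrac12G\preceq\widehat G\preceq\tfrac32G.\tag{2}$$
Write $\widehat{\operatorname{res}}$ for the residual computed from any such estimate. Define
$$U(S)=\{i:\operatorname{res}(i|S)>12\mu\},\qquad V(S)=\{i:\operatorname{res}(i|S)>36\mu\},$$
$$\widehat U(S)=\{i:\widehat{\operatorname{res}}(i|S)>18\mu\},\qquad \widehat V(S)=\{i:\widehat{\operatorname{res}}(i|S)>54\mu\}.$$
Whichever estimates are used, (2) gives
$$\widehat V(S)\subseteq V(S)\subseteq\widehat U(S)\subseteq U(S).\tag{3}$$
If $\widehat{\operatorname{res}}(i|S)\le54\mu$, we say that $i$ is *covered at scale $\mu$*. The computed minimizer then has the form $x^{(i)}=e_i-z^{(i)}$, with $z^{(i)}$ supported on $S$, and (2) gives
$$x^{(i)\top}Fx^{(i)}\le108\mu,\qquad \|x^{(i)}\|_2^2\le108.\tag{4}$$

> **Algorithm 1: Basis$(T)$.** The input is a symmetric estimate of $F_{T\times T}$ to within $\mu/(4K)$. Start with $S=\varnothing$. While some $i\in T$ has $\widehat{\operatorname{res}}(i|S)>6\mu$:
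>
> 1. Add $i$ to $S$.
> 2. While some $j\in S$ has $\widehat{\operatorname{res}}(j|S\setminus\{j\})\le3\mu$, delete $j$.

**Lemma 2.** *Basis$(T)$ stops after $O(K\log(2+1/(\phi\mu)))$ additions. Its output satisfies $|S|<2K$ and $T\cap U(S)=\varnothing$, and it covers every word of $T$.*

*Proof.* For $j\in S$ and $|S|\le2K$, the Schur complement formula gives
$$\widehat{\operatorname{res}}(j|S\setminus\{j\})=\frac{\det\widehat G_S}{\det\widehat G_{S\setminus\{j\}}}=\frac1{(\widehat G_S^{-1})_{jj}}.$$
After step 2, a nonempty $S$ therefore has $\operatorname{tr}\widehat G_S^{-1}<|S|/(3\mu)$. By (2), at least $|S|-K$ eigenvalues of $\widehat G_S$ are at most $3\mu/2$. The trace is thus at least $2(|S|-K)/(3\mu)$, which forces $|S|<2K$. By induction, $|S|$ never exceeds $2K$.

The potential $\det\widehat G_S/(3\mu)^{|S|}$ starts at 1. An addition at least doubles it, and a deletion does not decrease it. Hadamard's inequality bounds it by $(1+2/(\phi\mu))^{2K}$. The remaining claims follow from the stopping rule and (2). □

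A *sample of rate $\pi$* includes each word independently with probability $\pi$.

**Lemma 3.** *With probability at least $1-\delta/(20W)$, a sample $T$ of rate $\pi$ has the following property. For every set $X$ of the form $[W]$, $U(S)$ or $V(S)\cap V(S')$,*
$$|T\cap X|\le2\pi|X|+\ell,\qquad\text{and}\qquad T\cap X=\varnothing\ \Rightarrow\ |X|\le\ell/\pi .$$

*Proof.* There are at most $3W^{4K}$ such sets. We have $\mathbb Ee^{|T\cap X|}\le e^{2\pi|X|}$ and $\Pr(T\cap X=\varnothing)\le e^{-\pi|X|}$. Each assertion therefore fails with probability at most $e^{-\ell}$, and a union bound applies. □

## 3 Distributed Novel Word Detection

In each round the center broadcasts, and the servers then reply simultaneously. The length of each reply is determined by the earlier rounds. The cost $b$ is the largest total number of bits that a server can send. Broadcasts and shared randomness are free. Our protocols broadcast only $O(\log W)$ sets of words.

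Alg.-Value presupposes a global normalization of the word counts. We likewise assume known, nonrandom weights $\bar p_i$ with $d_i:=p_i/\bar p_i\in[1/2,2]$. If such weights are unavailable, a preliminary round on separate documents supplies them. From now on
$$F_{ij}=d_iE_{ij}d_j .$$

### 3.1 Reading a rectangle

Fix an accuracy $\epsilon\le1/\phi$. A *query* is a matrix $\Psi$, and an answer is *accurate* if it is within $\epsilon\|\Psi\|_F$ of $\langle\Psi,F\rangle$. A *frequency query* asks for $d_i$ to within $\phi\epsilon$.

**Lemma 4.** *An average over $m$ fresh documents answers either kind of query to within half its tolerance, except with probability $2\exp(-cm\phi\eta^2\epsilon^2)$.*

*Proof.* Normalize $\|\Psi\|_F=1$. The variable $\Psi_{w_1w_2}/(\bar p_{w_1}\bar p_{w_2})$ has mean $\langle\Psi,F\rangle$, magnitude at most $4/\eta^2$, and second moment at most $16/(\phi\eta^2)$. The variable $\mathbf 1\{w_1=i\}/\bar p_i$ has mean $d_i$, magnitude at most $2/\eta$, and second moment at most $4/\eta$. Apply Bernstein's inequality, using $\phi\epsilon\le1$ and $\eta\le\phi$. □

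**Lemma 5.** *Let $I,I'\subseteq[W]$ and $\tau\ge\epsilon$. All entries of $F_{I\times I'}$ can be estimated to within $\tau$ from*
$$O\big(\ell\,(W+|I||I'|\epsilon^2/\tau^2)\big)$$
*queries asked in one round. The probability that the answers are accurate but the estimate fails is at most $\delta/(20W)$.*

We call this *reading* $I\times I'$ at tolerance $\tau$. The proof is in Supplement A.

### 3.2 The multi-scale scheme

Let $r\in\{1,2,3,4\}$ be the number of rounds, and set
$$(A_1,A_2,A_3,A_4)=(W,\ W^{1/3},\ W^{1/8},\ 1).$$
Choose $s=4^J\le A_r$ with $J\ge0$ an integer. For $r=1,2,3,4$ respectively, put
$$\kappa=W/s,\qquad (W/s^3)^{1/2},\qquad (W/s^8)^{1/5},\qquad 1 .$$
In each case $\kappa\ge1$. Let $\mu_0=c\rho/\sqrt K$ for a small $c$. For integers $-J\le k\le J$, define
$$\mu_k=2^k\mu_0,\qquad \tau_k=\frac{\mu_k}{4K},\qquad t_k=\kappa s4^k,\qquad \epsilon=\tau_{-J}.$$
Round 1 always queries every $d_i$ and every $F_{ii}$. If $r=1$, it also reads $[W]\times[W]$ at tolerance $\tau_0$, and this reading is the estimate $\widetilde F$.

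If $r\ge2$, the first $r-1$ rounds find, for every $k$, a set $D_k$ outside which all words are covered at scale $\mu_k$. The scales run in parallel, and scale $k$ reads at tolerance $\tau_k$.

> **Algorithm 2: Covering at scale $k$.**
>
> **Case $r=2$.** Draw $T$ at rate $\min\{1,t_k/W\}$.
> - Round 1: read $T\times[W]$. Set $S=\operatorname{Basis}(T)$ and $D_k=\widehat U(S)$.
>
> **Case $r=3$.** Put $t=\min\{t_k,W^{1/3}\}$ and $y=\sqrt{W/t^3}$. Draw $T_1,T_2,T_3$ at rates $t/W$, $ty/W$ and $1/y$.
> - Round 1: read $T_1\times[W]$ and $T_2\times(T_2\cup T_3)$. Set $S_1=\operatorname{Basis}(T_1)$, $S_2=\operatorname{Basis}(T_2)$ and $T'=T_3\cap\widehat U(S_2)$.
> - Round 2: read $(S_2\cup T')\times(\widehat U(S_1)\cup T')$. Set $S_3=\operatorname{Basis}(T')$ and $D_k=\widehat U(S_1)\cap\widehat V(S_2)\cap\widehat V(S_3)$.
>
> **Case $r=4$.** Here $k=0$, and entries are queried individually. Draw $T$ at rate $\min\{1,\sqrt{\ell/W}\}$.
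> - Round 1: query $T\times T$. Set $S=\operatorname{Basis}(T)$.
> - Round 2: query $S\times[W]$. Find $\widehat U(S)$.
> - Round 3: query $\widehat U(S)\times\widehat U(S)$. Compute $\operatorname{Basis}(\widehat U(S))$ and set $D_0=\varnothing$.

> **Algorithm 3: Last round, for $r\ge2$.**
>
> 1. Query every entry in the columns of all bases found.
> 2. Read $D_J\times[W]$, and $D_k\times D_{-k-1}$ for $-J\le k<J$, at tolerance $\tau_0$. Use these values for $\widetilde F$ on the rectangles and their transposes.
> 3. For each word take $z^{(i)}$ from the smallest $k$ with $i\notin D_k$. For the remaining pairs, use the answers $\widehat F$ from step 1 to set
> $$\widetilde F_{ij}=z^{(i)\top}\widehat Fe_j+e_i^\top\widehat Fz^{(j)}-z^{(i)\top}\widehat Fz^{(j)} .$$

For every $r$, the center finishes by applying Lemma 1 to $\widetilde E_{ij}=\widetilde F_{ij}/(\hat d_i\hat d_j)$. It aborts if the query budget below would be exceeded.

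**Proposition 1.** *The scheme uses $O(\ell^4\kappa W)$ queries, and $O(\ell W)$ queries when $r=4$. The probability that all answers are accurate but detection fails is at most $\delta/2$.*

## 4 Theoretical Analysis

Define
$$b_1(A)=\frac{W^2}{A},\qquad b_2(A)=\max\Big\{\frac{W^{3/2}}{A^{3/2}},\frac{W^{4/3}}A\Big\},$$
$$b_3(A)=\max\Big\{\frac{W^{6/5}}{A^{8/5}},\frac{W^{9/8}}A\Big\},\qquad b_r(A)=\frac WA\quad(r\ge4).$$
The notation $\widetilde O$ hides a fixed polynomial in $K$, $\log(W/\delta)$ and $\log(1/\eta+1/\rho)$.

**Theorem 1.** *Let $r\in\{1,2,3,4\}$, $A\ge1$ and $HL\ge AM_0$, with $M_0$ as in (1). There is a polynomial-time $r$-round protocol that outputs one novel word for each topic with probability at least $1-\delta$, on every model in $\mathcal M(W,K,\rho,\eta,\phi)$. Each server sends $\widetilde O(1+b_r(A))$ bits.*

*For $r=4$ and $A=1$, each server sends $O(KW\log(W/\delta))$ numbers of $O(\log(1/\eta+1/\rho))$ bits each.*

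**Theorem 2.** *For each $N\ge2$ there are $c>0$ and $W_0$ with the following property. Let $W\ge W_0$ be even, let $A\ge1$, and suppose*
$$H\ge W^2\log W,\qquad 0<\rho\le\frac{c}{W(AH)^{3/2}},\qquad HL\le\frac{AW^2}{\rho^2}.$$
*If an $r$-round protocol with $b$ bits per server succeeds with probability at least $2/3$ on every model in $\mathcal M(W,16,\rho,1/W,1/2)$, then*
$$A\ge c\log W\qquad\text{and}\qquad b\ge c\,b_r(A).$$

For the class in Theorem 2 and $\delta=1/3$, we have $M_0\asymp W^2\log W/\rho^2$. Thus $M_0$ is the centralized sample complexity up to a constant, and the two communication bounds agree up to logarithmic factors. Theorem 2 allows arbitrary messages, unlimited computation, exact knowledge of $p$, and reuse of documents across rounds.

Since $q_\wedge\le1/K$, the document requirement of Ding et al. exceeds $M_0$ by a factor of order at least $W^2/(K\phi\eta^2)\ge W^4/K$. Their servers also send at least order $K$ times as many numbers as in our four-round protocol. Theorem 1 places no separate condition on $H$, so one document per server is allowed.

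The results have three limits. We do not claim optimal dependence on $K$, $\phi$ or $N$, or on $\eta$ when $\eta\ll1/W$. Theorem 2 needs some restrictions on $H$ and $\rho$, because a small collection can be sent whole and a very large one can be analyzed locally, but we have not optimized them. Finally, our center solves convex programs, so it is slower than the center of Alg.-Value.

# Supplementary Material

## A Proof of Lemma 5

We use the following fact. It combines the restricted isometry bound of Candès and Plan (2011) with the stable recovery theorem of Cai and Zhang (2013).

**Fact.** Let $\Psi_1,\dots,\Psi_q$ be independent uniform sign matrices of size $m\times m'$, with $q\ge C(K(m+m')+\log(1/\delta'))$. With probability at least $1-\delta'$, the following holds for every $X$ of rank at most $K$ and all numbers $y_j$ with $|y_j-\langle\Psi_j,X\rangle|\le\alpha$. A matrix $X_0$ of least nuclear norm subject to $\sum_j(y_j-\langle\Psi_j,X_0\rangle)^2\le q\alpha^2$ satisfies $\|X_0-X\|_F\le C\alpha$.

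Let $X=F_{I\times I'}$ and $n=|I||I'|$. If $\tau\le C_1\epsilon$ for a large constant $C_1$, query each entry. Otherwise ask the following two sets of queries together.

The first set is that of the Fact, with $\alpha=\epsilon\sqrt n$ and $\delta'=\delta/(40W)$. It gives $X_0$ with $\|X-X_0\|_F\le C\epsilon\sqrt n$.

For the second set, assign each entry an independent uniform sign and an independent uniform bucket among $B=\lceil C_1^2n\epsilon^2/\tau^2\rceil$ buckets. Query the signed sum of each bucket. These assignments are independent of $X_0$. To estimate an entry of $X-X_0$, take the answer for its bucket, subtract the corresponding signed sum of $X_0$, and multiply by the entry's sign.

The other entries in that bucket contribute an error with second moment at most $\|X-X_0\|_F^2/B$. An accurate answer contributes at most $\epsilon$ times the square root of the bucket size, and the expected size is at most $1+n/B$. By Markov's inequality, with probability at least $3/4$ over the assignment, the total error is at most
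$$C\epsilon\sqrt{1+n/B}\le\tau$$
for all accurate answers. Repeat the second set independently $C\log(W/\delta)$ times and take entrywise medians. Hoeffding's inequality and a union bound over the entries complete the proof. □

## B Proofs of Proposition 1 and Theorem 1

### B.1 Proposition 1

There are $2J+1\le W$ scales, so there are at most $3W$ samples and $4W$ rectangles. Excluding an event of probability at most $7\delta/20$, we may assume that the conclusions of Lemmas 3 and 5 hold throughout.

**Cost for $r\le3$.** We have $t_k\ge1$ and $\epsilon^2/\tau_k^2=\kappa/t_k$. Reading a rectangle of area $O(\ell^2t_kW)$ at tolerance $\tau_k$ therefore costs $O(\ell^3\kappa W)$ queries. There are $O(\log W)$ rectangles, and the basis columns cost $O(KW\log W)$. It remains to check the areas.

*Case $r=1$.* The area is $W^2=t_0W$.

*Case $r=2$.* The first rectangle has area at most $(2t_k+\ell)W$. Lemmas 2 and 3 and (3) give $|D_k|\le\ell W/t_k$. This also holds when the rate is 1, since $D_k$ is then empty. Using $W=\kappa^2s^3$ and $t_0=\kappa s$,
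$$|D_J|W\le\frac{\ell W^2}{\kappa s^2}=\ell t_0W,\qquad |D_k||D_{-k-1}|\le\frac{4\ell^2W^2}{\kappa^2s^2}\le4\ell^2t_0W .$$

*Case $r=3$.* The three samples have sizes $O(\ell t)$, $O(\ell ty)$ and $O(\ell W/y)$, and $ty\le W/y$. Both rectangles in round 1 thus have area $O(\ell^2tW)$. Lemmas 2 and 3 give
$$|U(S_1)|\le\frac{\ell W}t,\qquad |U(S_2)|\le\frac{\ell W}{ty},\qquad |T'|\le\frac{2\ell W}{ty^2}+\ell\le3\ell t^2 .$$
Since $t^3\le W$, the rectangle in round 2 also has area $O(\ell^2tW)$.

By (3), $T_3\cap V(S_2)\subseteq T'$. By Lemma 2, $T'$ misses $V(S_3)$. Hence $T_3$ misses $V(S_2)\cap V(S_3)$, which contains $D_k$. It follows that
$$|D_k|\le\ell y=\ell\max\{1,\sqrt{W/t_k^3}\}.$$
In particular $|D_k||D_{-k-1}|\le\ell^2W$. Since $W=\kappa^5s^8$ and $t_J=\kappa s^2$, we also get $|D_J|\le\ell\kappa s=\ell t_0$.

**Cost for $r=4$.** If $\ell\le W$, Lemma 3 gives $|T|\le3\sqrt{\ell W}$ and $|\widehat U(S)|\le\sqrt{\ell W}$. If $\ell>W$, these bounds are trivial. Each round costs $O(\ell W)$ queries.

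**Accuracy.** Entries that are read have error at most $\tau_0\le\mu_0$. For $r\ge2$, let $k_i$ be the smallest $k$ with $i\notin D_k$, and consider a pair $(i,j)$ that is not read. Neither word is in $D_J$, so $k_i$ and $k_j$ exist. If $k_i+k_j\ge1$, then $(i,j)\in D_{k_i-1}\times D_{-k_i}$, which is one of the rectangles read. Therefore $k_i+k_j\le0$.

With $F$ in place of $\widehat F$, the formula in Algorithm 3 equals $F_{ij}-x^{(i)\top}Fx^{(j)}$. By Cauchy–Schwarz and (4),
$$|x^{(i)\top}Fx^{(j)}|\le108\sqrt{\mu_{k_i}\mu_{k_j}}\le108\mu_0 .$$
Also $1+\|z^{(i)}\|_1\le\sqrt{216K}$ by (4). The errors in $\widehat F$ thus contribute at most $216K\tau_0=54\mu_0$. Hence $\max_{ij}|\widetilde F_{ij}-F_{ij}|\le162\mu_0$.

Finally, $|\hat d_i-d_i|\le\phi\mu_0\le c$, $d_i\ge1/2$ and $E_{ij}\le1/\phi$. Thus $\max_{ij}|\widetilde E_{ij}-E_{ij}|\le C\mu_0$, and Lemma 1 applies when the constant in $\mu_0$ is small. □

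### B.2 Theorem 1

Since $b_r$ is decreasing, we may take $A=M/M_0$. Let $s$ be the largest power of 4 not exceeding $\min\{A,A_r\}$, and let $g=\lfloor A/s\rfloor$.

Suppose first that $g\le L$. List the documents server by server, and form $4g$ consecutive batches of size
$$m=\lfloor M/(4g)\rfloor\ge M/(8g)\ge sM_0/8 .$$
Give each round $g$ batches of its own, and divide its queries evenly among them. Since $H\le8m$, a server meets at most ten batches.

For each query assigned to one of its batches, a server sends its local average, rounded to within half the tolerance. This takes $O(\log(1/\eta+1/\rho))$ bits. The center forms the weighted average.

We have $\epsilon^2=\mu_0^2/(16K^2s)$. A large constant in (1) therefore makes $m\phi\eta^2\epsilon^2$ a large multiple of $\log(W/\delta)$. The queries of a round are independent of its batches. By Lemma 4 and a union bound, all answers are accurate with probability at least $1-\delta/2$. Proposition 1 now gives success with probability at least $1-\delta$.

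Each server sends $O(1+\ell^4\kappa Ws/A)$ numbers. If $A\le A_r$, then $s\asymp A$ and $\kappa W=O(b_r(A))$. If $A>A_r$, then $\kappa=O(1)$ and $Ws/A=O(b_r(A))$. For $r=4$, the sharper count in Proposition 1 gives the last assertion of the theorem.

If $g>L$, then $H\ge M/g\ge M_0$. One server can run the scheme alone with $A=1$ and send $K$ word indices. □

## C Proof of Theorem 2

Notation in this section is local. Constants $C$ depend only on $N$. We choose a small $c_0$ first, then a large $C_1$, and the constant $c$ of the theorem last. Put
$$n=\frac W2,\qquad x=\frac{Ab}{W},\qquad y=\max\{1,\min\{A,x\}\},\qquad \lambda=\frac{c_0}{\sqrt y},\qquad \sigma^2=\frac{3\rho}{\lambda}.$$

### C.1 The hard models

Fix integers $10\le n_3\le n_2\le n_1\le n/8$. Choose disjoint subsets $G_1,G_2,G_3,\{u\},\{v\}$ of $[n]$ uniformly at random, with $|G_k|=n_k$. Let $\zeta_i,\zeta_i'$ be independent uniform signs, and let $e_0,\dots,e_4$ be the standard basis of $\mathbb R^5$. Define four configurations $(h_i)_{i\in[n]}$:

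- $h^0$ has $h_i=\zeta_ie_k$ for $i\in G_k$, $h_u=e_4$, $h_v=-\lambda e_4$, and $h_i=0$ elsewhere.
- $h^1$ is $h^0$ with $h_v=0$.
- $h^2$ is $h^1$ with $h_u=\zeta_ue_3$.
- $h^3$ is $h^2$ with $h_u=\zeta'_ue_1$ and $h_i=\zeta'_ie_2$ for $i\in G_3$.

The topic model is built from $h^0$. The other configurations serve only for comparison.

Words are pairs $(i,s)\in[n]\times\{\pm1\}$, with vectors $g_{(i,s)}=s\sigma(e_0+h_i^0)$. Topics are the 16 pairs $k=(h,s)$ with
$$h\in\{\pm e_1,\pm e_2,\pm e_3,e_4,-\lambda e_4\},$$
with vectors $g_k=s\sigma(e_0+h)$. If $h_i^0\ne0$, row $(i,s)$ of $\beta'$ is concentrated on $(h_i^0,s)$. Otherwise it gives weight $1/2$ to each of $(e_1,s)$ and $(-e_1,s)$.

With probability at least $0.99$, every $G_k$ contains both signs, and then every topic has a novel word. In that case set
$$a_k=\frac1W\sum_w\beta'_{wk},\qquad \beta_{wk}=\frac{\beta'_{wk}}{Wa_k},\qquad \theta_k=a_k(1+\langle g_k,\xi\rangle),$$
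with $\xi$ uniform on $\{\pm1\}^5$. Since $\sum_ka_kg_k=0$ and $2\sigma\le1$, this defines a prior with mean $a$. Given $\xi$, word $w$ has probability $(1+\langle g_w,\xi\rangle)/W$. Hence $p_w=1/W$ and $R'_{kl}=1+\langle g_k,g_l\rangle\le2$.

We next check the margin. For $k=(h,s)$, the inner product with $s(e_0+h/\|h\|)$ is larger at $g_k$ than at any other topic vector by at least $\lambda\sigma$. So $g_k$ has distance at least $\lambda\sigma/\sqrt2$ from the convex hull of the others. Moreover, for all $z\in\mathbb R^5$,
$$\sum_l\langle z,g_l\rangle^2\ge2\sigma^2\big[6z_0^2+2(z_1^2+z_2^2+z_3^2)+(z_0+z_4)^2\big]\ge\sigma^2\|z\|^2 .$$
Thus $R'$ is $(\lambda\sigma^2/\sqrt2)$-simplicial. Entries of $\beta'$ other than 1 are at most $1/2$, and $\lambda\sigma^2/(2\sqrt2)\ge\rho$. The model therefore lies in the stated class.

The word $(v,+1)$ is the only novel word of its topic, so every correct output contains it.

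### C.2 Linearizing the likelihood

A *cell* is an unordered pair $\{i,j\}$ of indices, possibly with $i=j$. Let $P_*$ be the uniform distribution on one server's data. For a document with words $(i_t,s_t)$, each pair of positions $t<t'$ adds $s_ts_{t'}$ to cell $\{i_t,i_{t'}\}$. Let $Z$ be the vector of cell totals over the server's $H$ documents. Under $P_*$ these sign products are centered and orthogonal, so
$$\mathbb E_*Z=0,\qquad \mathbb E_*\langle z,Z\rangle^2\le CH\|z\|^2/n^2.\tag{5}$$

For $\nu\in\{0,1,2,3\}$, define
$$\Gamma^\nu_{ij}=\sigma^2(1+\langle h^\nu_i,h^\nu_j\rangle),\qquad P_\nu=(1+\langle\Gamma^\nu,Z\rangle)P_* .$$
The hypothesis on $\rho$ makes $H\sigma^2$ small. Each $P_\nu$ is thus a probability distribution with density in $[1/2,3/2]$.

The true density of one document is
$$\mathbb E_\xi\prod_t(1+\langle g_{w_t},\xi\rangle)=1+\sum_{t<t'}\langle g_{w_t},g_{w_{t'}}\rangle+O(\sigma^4),$$
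because the odd terms vanish. Multiplying over documents, the true density of a server's data is $1+\langle\Gamma^0,Z\rangle+O(H^2\sigma^4)$, uniformly. Since $\mathrm{KL}\le\chi^2$, the divergence of the whole corpus from $P_0^{\otimes L}$ is at most
$$CLH^4\sigma^8\le CA^3W^2H^3\rho^2/c_0^4\le Cc^2/c_0^4 .$$
For small $c$, the total variation distance is at most $0.01$.

Fix the protocol's randomness so that its success probability, averaged over configurations, does not decrease. Under $P_0^{\otimes L}$, the output contains $(v,+1)$ with probability at least $0.64$. Given $h^1$, the index $v$ is uniform on at least $n/2$ indices. Under $P_1^{\otimes L}$, the same event therefore has probability at most $32/n$.

Data processing and (5) give
$$\tfrac12\log(n/32)-\log2\le L\,\mathbb E\,\mathrm{KL}(P_0\|P_1)\le CLH\lambda^2\sigma^4/n^2\le CA.$$
This proves $A\ge c\log W$.

Let $\Delta_t(\nu,\nu')$ be the total variation distance between the transcripts of the first $t$ rounds under $P_\nu^{\otimes L}$ and $P_{\nu'}^{\otimes L}$, averaged over configurations. It satisfies the triangle inequality, and we have shown that
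$$\Delta_r(0,1)\ge1/2.\tag{6}$$

### C.3 What one server can convey

Write $z_{\rm diag}$ for the restriction of $z$ to the cells $\{i,i\}$. Say that $(\nu,\nu')$ has *spread $p$ given $h^\omega$* if, for all $z$,
$$\mathbb E\big[\langle\Gamma^\nu-\Gamma^{\nu'},z\rangle^2\mid h^\omega\big]\le C\sigma^4\Big(p\|z\|^2+\frac{\lambda^4}n\|z_{\rm diag}\|^2\Big).$$
Unconditional spread is defined in the same way. Put $I(p)=C(xnp/\lambda^2+c_0^2)$.

**Lemma 6.** *Suppose $(\nu,\nu')$ has spread $p$ given $h^\omega$. Fix $h^\omega$ and a function $Y$ of one server's data that takes at most $2^b$ values. Let $P^Y$ denote the law of $Y$ under $P$. Then*
$$L\,\mathbb E\big[\mathrm{KL}(P_\nu^Y\|P_{\nu'}^Y)\mid h^\omega\big]\le I(p).$$
*The same holds with $\nu,\nu'$ exchanged, and without conditioning if the spread is unconditional.*

*Proof.* Let $z_Y=\mathbb E_*[Z|Y]$. The density of $P_\nu^Y$ with respect to $P_*^Y$ is $1+\langle\Gamma^\nu,z_Y\rangle$. The divergence is therefore at most $2\mathbb E_*\langle\Gamma^\nu-\Gamma^{\nu'},z_Y\rangle^2$. We claim that
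$$\mathbb E_*\|z_Y\|^2\le CbH/n^2.\tag{7}$$

By the triangle inequality, it suffices to treat the contribution $Z'$ of one pair of positions. By Jensen's inequality, we may also condition on all the indices in the data. Let $m$ be the largest number of documents that contribute to one cell of $Z'$. The sign products are independent across documents, so $\mathbb E_*e^{\alpha\langle w,Z'\rangle}\le e^{\alpha^2m/2}$ for every unit vector $w$.

For an event $\mathcal B$ of conditional probability $\pi$, Jensen's inequality gives
$$\alpha\langle w,\mathbb E_*[Z'|\mathcal B]\rangle\le\alpha^2m/2+\log(1/\pi).$$
Optimizing over $\alpha$ and $w$ yields $\|\mathbb E_*[Z'|\mathcal B]\|^2\le2m\log(1/\pi)$. Averaging over the values of $Y$ gives at most $2mb\log2$.

Each cell count $m_e$ is binomial with mean at most $2H/n^2$. Since $H\ge W^2\log W$,
$$\mathbb Em\le\log\sum_e\mathbb E\exp(m_e)\le2\log n+4H/n^2\le CH/n^2 .$$
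This proves (7).

By (5), $\mathbb E_*\|Z_{\rm diag}\|^2\le CH/n$. Together with (7), this gives $\mathbb E_*\|(z_Y)_{\rm diag}\|^2\le C\min\{b,n\}H/n^2$. Since $LH\sigma^4/n^2\le36A/\lambda^2$, the quantity in the lemma is at most
$$C\big(Abp/\lambda^2+A\lambda^2\min\{b/n,1\}\big)\le I(p).\qquad\square$$

### C.4 What one round can reveal

**Lemma 7.**

1. *If $(\nu,\nu')$ has unconditional spread $p$, then $\Delta_1(\nu,\nu')\le\sqrt{I(p)}$.*
2. *If it has spread $p$ given $h^\omega$, then*
$$\Delta_{t+1}(\nu,\nu')\le\Delta_t(\nu,\omega)+\Delta_t(\nu',\omega)+\sqrt{2I(p)}.$$
3. *If it has spread $p$ given $h^{\nu'}$, then $\Delta_t(\nu,\nu')\le\sqrt{I(p)}$ for every $t$.*

*Proof.* Part 1 follows from Lemma 6 and Pinsker's inequality, because the first messages are independent given the configuration.

For the other parts, note that the inputs producing a partial transcript $\tau$ form a product set $\prod_l\mathcal X_l(\tau)$. Given $\tau$, the servers' data therefore remain independent. If the data of all servers except $l$ are fixed, the transcript is a function of server $l$'s data. This function takes at most $2^b$ values, and its level sets are the sets $\mathcal X_l(\tau)$.

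For part 2, replace the law of the first $t$ rounds in both experiments by its law under $P_\omega^{\otimes L}$. Keep the conditional laws of round $t+1$. The replacement costs at most $\Delta_t(\nu,\omega)+\Delta_t(\nu',\omega)$.

The divergence between the two modified laws is $\sum_l\mathbb E_{\tau\sim\omega}k_l(\tau)$. Here $k_l(\tau)$ is the divergence between the laws of server $l$'s next message under $P_\nu(\cdot|\mathcal X_l(\tau))$ and $P_{\nu'}(\cdot|\mathcal X_l(\tau))$.

Fix the other servers' data. They are drawn from $P_\omega$, so given $h^\omega$ they are independent of $\Gamma^\nu$ and $\Gamma^{\nu'}$. Let $Y$ consist of $\tau$ and server $l$'s next message. Since $P_\omega\le3P_\nu$, the chain rule gives
$$\sum_\tau P_\omega(\mathcal X_l(\tau))k_l(\tau)\le3\sum_\tau P_\nu(\mathcal X_l(\tau))k_l(\tau)\le3\,\mathrm{KL}(P_\nu^Y\|P_{\nu'}^Y),$$
where the sums run over attainable transcripts. By Lemma 6, the expected total divergence is at most $3I(p)$. Pinsker's and Jensen's inequalities prove part 2.

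For part 3, the divergence of the transcript under $\nu'$ from that under $\nu$ is
$$\sum_l\mathbb E_{\tau\sim\nu'}\log\frac{P_{\nu'}(\mathcal X_l(\tau))}{P_\nu(\mathcal X_l(\tau))}.$$
After fixing the other servers' data, drawn from $P_{\nu'}$, term $l$ is $\mathrm{KL}(P_{\nu'}^Y\|P_\nu^Y)$ with $Y=\tau$. Apply Lemma 6 and Pinsker's inequality. □

### C.5 The spreads

| Pair | Given | Spread |
|---|---|---|
| $(0,1)$ | nothing | $\lambda^2/n^2$ |
| $(0,1)$ | $h^1$ | $\lambda^2/n$ |
| $(0,1)$ | $h^2$ | $\lambda^2/(nn_3)$ |
| $(1,2)$ | nothing | $n_3/n^2$ |
| $(1,2)$ | $h^3$ | $n_3/(n_1n_2)$ |
| $(2,3)$ | nothing | $(n_1+n_2n_3)/n^2$ |

*Pair $(0,1)$.* The difference is $-\lambda\sigma^2$ on $\{u,v\}$, is $\lambda^2\sigma^2$ on $\{v,v\}$, and is zero elsewhere. In all three cases $v$ is uniform on at least $n/2$ indices, which accounts for the diagonal term. Without conditioning, $\{u,v\}$ is a uniform pair. Given $h^1$, the index $u$ is fixed. Given $h^2$, it is uniform on the $n_3+1$ indices with $h_i=\pm e_3$, independently of $v$.

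*Pair $(1,2)$.* The difference is $-\sigma^2\zeta_u\zeta_j$ on the cells $\{u,j\}$ with $j\in G_3$. These signs do not appear in $h^3$, so distinct cells are uncorrelated in both cases. Without conditioning, a given cell is affected with probability $O(n_3/n^2)$. Given $h^3$, the index $u$ is uniform on $n_1+1$ indices, and $G_3$ is an independent uniform $n_3$-subset of $n_2+n_3$ other indices. A cell is then affected with probability at most $n_3/(n_1n_2)$.

*Pair $(2,3)$.* The difference has entries of magnitude at most $2\sigma^2$ and vanishes on the diagonal. It is supported on the cells joining $u$ to $G_1\cup G_3$ or joining $G_3$ to $G_2\cup G_3$. There are $O(n_1+n_2n_3)$ such cells. Flipping both $\zeta_i$ and $\zeta'_i$ negates the difference on every cell containing $i$, so distinct cells are uncorrelated. Symmetry among the indices gives the bound.

### C.6 Conclusion

Choose $c_0$ so that each term $Cc_0^2$ below is at most $1/16$.

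**Any number of rounds, and one round.** Take $n_1=n_2=n_3=10$. By (6) and Lemma 7(3), $1/4\le C(x+c_0^2)$. Hence $x\ge c_1$ for a constant $c_1>0$, whatever the value of $r$. This is the bound $b\ge cW/A$. It also shows that $y\asymp\min\{A,x\}$.

For $r=1$, Lemma 7(1) gives $1/4\le C(x/n+c_0^2)$, so $b\ge cW^2/A$.

**Two rounds.** Lemma 7(2) with $\omega=2$ and the triangle inequality give
$$\Delta_2(0,1)\le\Delta_1(0,1)+2\Delta_1(1,2)+\sqrt{2I(\lambda^2/(nn_3))}.$$
Therefore
$$\Delta_2(0,1)^2\le C\Big(c_0^2+\frac x{n_3}+\frac{xy\,n_3}{c_0^2n}\Big).\tag{8}$$
Suppose $x^2y\le c_2n$, and take $n_1=n_2=n_3=\lceil C_1x\rceil$. For large $C_1$ and then small $c_2$, these sizes are admissible and (8) contradicts (6). Hence $x^2\min\{A,x\}\gtrsim W$. This gives
$$x\gtrsim\max\{(W/A)^{1/2},W^{1/3}\},$$
which is $b\ge c\,b_2(A)$.

**Three rounds.** Apply Lemma 7(2) with $\omega=2$ and with $\omega=3$:
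$$\Delta_3(0,1)\le\Delta_2(0,1)+2\Delta_2(1,2)+\sqrt{2I(\lambda^2/(nn_3))},$$
$$\Delta_2(1,2)\le\Delta_1(1,2)+2\Delta_1(2,3)+\sqrt{2I(n_3/(n_1n_2))}.$$
Together with (8), these give
$$\Delta_3(0,1)^2\le C\Big(c_0^2+\frac x{n_3}+\frac{xy}{c_0^2}\Big[\frac{n_1+n_2n_3}{n}+\frac{nn_3}{n_1n_2}\Big]\Big).\tag{9}$$
Suppose $x^5y^3\le c_2n$, and take
$$n_3=\lceil C_1x\rceil,\qquad n_2=\Big\lfloor\frac{n}{C_1^3x^2y}\Big\rfloor,\qquad n_1=n_2n_3 .$$
Since $x\ge c_1$ and $y\ge1$, a large $C_1$ ensures $n_3\ge10$ and $n_1\le n/8$. A small $c_2$ then ensures $n_2\ge n_3$. The right side of (9) is at most
$$C\Big(c_0^2+\frac1{C_1}+\frac{4}{c_0^2C_1^2}+\frac{4C_1^6c_2}{c_0^2}\Big)<\frac14,$$
which contradicts (6). Hence $x^5\min\{A,x\}^3\gtrsim W$. This gives
$$x\gtrsim\max\{W^{1/5}A^{-3/5},W^{1/8}\},$$
which is $b\ge c\,b_3(A)$. □
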